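# Parallel Covers for Agnostic Active Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Active Cover algorithm of Huang, Agarwal, Hsu, Langford and Schapire represents its query probabilities by a cover of classifiers. Each member is found by an empirical risk minimization (ERM) call that waits for the previous one. We determine how much of this waiting is necessary. We give a solver based on bagging with three properties: 1) It uses $\tilde O(\log|\mathcal H|)$ rounds of parallel ERM calls for every class $\mathcal H$, whereas the known bound is polynomial in the length of the stream. 2) Its total number of calls also improves on the sequential bound. 3) Both counts are optimal up to logarithmic factors. Precisely, with $d=\ln|\mathcal H|$ and a width parameter $T$, it makes $\tilde O(T)$ calls, and the optimal number of rounds is $\tilde\Theta(\min\{d,(Td)^{1/3},T\})$.

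## 1 Introduction

Must a cover be built one classifier at a time?

Active Cover (Huang et al., 2015) chooses its query probabilities by solving a convex program, (OP), with one variance constraint per classifier. The solver asks an ERM oracle for the most violated constraint, adds that classifier to the cover, and repeats. After $\tau$ examples, the bound on the length of this chain is between $O(\tau^{3/2})$ and $O(\tau^2)$. The online variant in that paper also trains each member against its predecessors. Related programs for contextual bandits (Agarwal et al., 2014) and selective sampling (Camilleri et al., 2021) are likewise solved iteratively.

Existing parallel methods do not remove the chain. For boosting with a weak learner, a substantial saving in rounds costs exponentially many calls (Karbasi and Larsen, 2024; Lyu et al., 2024; da Cunha et al., 2024). Parallel convex optimization gives depth polynomial in the dimension or the inverse accuracy (Duchi et al., 2012; Bubeck et al., 2019). Positive linear programs can be solved in polylogarithmically many iterations (Luby and Nisan, 1993; Young, 2001), but each iteration touches every constraint, which here means enumerating $\mathcal H$. Koh et al. (2024) avoid enumeration for cut constraints by using the structure of near-minimum cuts. Klein and Young (2015) and Diakonikolas and Kornowski (2026) study the total number of oracle calls for such programs.

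In Section 3, we introduce Bagged Cover. It runs ERM in parallel on resamples of the unlabeled data and uses the answers to lower the importance weights. In Section 4, we show that $\tilde O(\log|\mathcal H|)$ rounds suffice, so the length of the stream enters only through logarithms. We also give a matching lower bound across all regimes of $T$ and $d$. Section 5 describes the oracle calls. Section 6 proves a more general theorem, which parallelizes any solver that only decreases its weights. We know of no earlier bound of this kind from an optimization oracle alone.

Several ingredients come from earlier work. Lyu et al. (2024) use bagging (Breiman, 1996) to supply candidates for many sequential steps, and da Cunha et al. (2024) analyze this through relative entropy, as our Lemma 2 does. Our potential is a randomly smoothed maximum (Duchi et al., 2012), a quantity that Barvinok and Samorodnitsky (2007) relate to $\log|\mathcal H|$. Enforcing violated constraints in arbitrary order appears in Bhattacharya et al. (2023). Lower bounds that reveal one layer per round, and the cube root, go back to Karp et al. (1988) and Nemirovski (1994). The new ingredients are the two that give the $\log|\mathcal H|$ regime: a thinning inequality (Lemma 1) and a hard class made of Hamming balls of graded radii.

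## 2 Preliminaries

Fix one epoch of Active Cover and a finite class $\mathcal H$ of binary classifiers. Let $\bar h$ be the current empirical error minimizer, and let $\mathrm{reg}(h)\ge0$ be the empirical regret of $h$ on the labeled data. Let $S$ be an unlabeled sample of size $u$, with empirical mean $\hat{\mathbb E}$. We are given the set $D\subseteq S$ of points in the disagreement region, and write $\hat p=|D|/u$. For $v\in\mathbb R^D$, define
$$I_h=\{x\in D:h(x)\ne\bar h(x)\},\qquad v(h)=\sum_{x\in I_h}v_x .$$

The sample version of the program of Huang et al. is
$$\min_{P:S\to[0,1]}\ \hat{\mathbb E}\Big[\frac1{1-P(X)}\Big]\quad\text{s.t.}\quad \hat{\mathbb E}\Big[\frac{\mathbb 1(X\in I_h)}{P(X)}\Big]\le b(h)\ \ \forall h\in\mathcal H,\qquad P\ge P_{\min}\text{ on }D. \tag{OP}$$
Here $b(h)=2\alpha^2|I_h|/u+\zeta\,\mathrm{reg}(h)+\varepsilon$, with $\alpha\ge1$, $\zeta\ge0$, $\varepsilon>0$ and $0<P_{\min}\le1/2$.

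We set $P=0$ outside $D$ and work with the odds $q=P/(1-P)$. Put
$$v_x=\frac1{uq_x},\qquad c(h)=b(h)-\frac{|I_h|}u\ge\varepsilon,\qquad \mu=\frac{P_{\min}}{1-P_{\min}} .$$
The constraints become $v(h)\le c(h)$ for all $h$, and $q\ge\mu$ on $D$. The objective is $1+\hat{\mathbb E}q$. We call $\hat{\mathbb E}q$ the *cost* and write $\mathrm{OPT}$ for its minimum. The cost is an upper bound on the query rate $\hat{\mathbb E}P$.

An *oracle call* returns an exact error minimizer over $\mathcal H$ on a weighted labeled dataset, with ties broken by an arbitrary fixed rule. The solver has no other access to $\mathcal H$. A *round* is a collection of calls whose inputs depend only on answers from earlier rounds. As in the work on parallel boosting, computation between rounds is not counted.

Our bounds involve a known number $d\ge\max\{1,\ln|\mathcal H|\}$ and the quantities
$$T=\frac{\hat p}{P_{\min}\,\varepsilon},\qquad \Psi(T,d)=\min\{d,\ (Td)^{1/3},\ T\}.$$
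We assume $T\ge1$, since otherwise $P=P_{\min}$ on $D$ is optimal. Only the behavior of $\mathcal H$ on the data matters, so for a VC class we may take $d$ to be the VC dimension times a logarithm of the sample size.

## 3 Algorithm

Algorithm 1 maintains weights $\lambda_h\ge0$, whose support is the cover. They define
$$q_x=\Big(\mu^2+\sum_h\lambda_h\mathbb 1(x\in I_h)\Big)^{1/2},\qquad v_x=\frac1{uq_x}\qquad(x\in D),$$
which is the square-root form of Huang et al. A *bag* $N\sim\mathrm{Poi}(\nu)$ is a vector of independent Poisson counts with means $\nu_x$.

> **Algorithm 1: Bagged Cover**
>
> **Input:** accuracy $\gamma\in(0,1]$.
>
> **Initialize:** $\lambda=0$, $J=\lceil\log_2(3T/\gamma)\rceil$, $\eta=\gamma/(4J)$, $k=32d/\eta$, $\ell=8(J+4)$.
>
> **For** stages $j=0,\dots,J-1$:
>
> 1. Set $\beta=T\varepsilon2^{-j}$, $a=(1+\gamma/4)(1+\eta)^j$ and $s=k/\beta$.
> 2. **While** $\max_h\,[v(h)-(1+\eta)a\,c(h)]>\beta/2$, make a *pass*. Freeze $\nu=sv$, and repeat the following until $\ell$ consecutive bags cause no update:
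>    - Draw $N\sim\mathrm{Poi}(\nu)$ and find $h\in\arg\max_h\,[N(h)-s(1+\eta)a\,c(h)]$.
>    - If $v(h)>c(h)+\beta/16$ for the current $v$, *update*: raise $\lambda_h$ until $v(h)=c(h)$.
>
> **Return** the query function with odds $(1+\gamma)q$.

Each stage halves the additive violation $\beta$ and lets the multiplicative violation $a$ grow slightly. The extra factor $1+\eta$ absorbs the sampling noise of classifiers with large budgets.

**Parallelism.** All bags in a pass come from the same frozen $\nu$. Their oracle calls therefore do not depend on the updates made during the pass.

**Monotone weights.** The solver of Huang et al. rescales $\lambda$ at every iteration. We omit that step, so $v$ never increases. The round bound depends on this property.

## 4 Round and Call Complexity

### 4.1 Guarantees for Bagged Cover

**Theorem 1.** *Algorithm 1 halts with probability one, and has the following guarantees.*

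1. *The output satisfies every constraint of (OP) exactly and has cost at most $2(1+\gamma)\mathrm{OPT}$.*
2. *The cover has at most $96T/\gamma$ members, and $\|\lambda\|_1\le4\hat p/\varepsilon$.*
3. *In expectation it makes $O(JT/\gamma)$ calls in $O(\gamma^{-2}J^3\,\Psi(T,d))$ rounds.*

The proof is in Section 6.2. For comparison, the bound of Huang et al. at accuracy $\varepsilon$ is $T/(8P_{\min}^2\varepsilon)$ calls, all sequential. Their objective guarantee is additive, namely $\mathrm{OPT}+4P_{\min}\hat p$. We can recover it up to a factor close to one.

**Corollary 1 (Near-optimal cost).** *With the numbers of calls and rounds multiplied by $\mathrm{poly}(1/\gamma)$, one obtains a feasible solution of cost at most $(1+\gamma)^3\mathrm{OPT}+2P_{\min}\hat p$.*

Next we substitute the parameters of Active Cover, with its slack constant at the largest permitted value. Here $\tilde O$ hides powers of $\log n$, where $n$ is the length of the stream.

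**Corollary 2 (Active Cover).** *Fix $\gamma$. After $\tau$ examples, Algorithm 1 makes $\tilde O(\tau/d)$ calls in $\tilde O(\min\{d,\tau^{1/3}\})$ rounds in expectation, where $d=\max\{1,\ln|\mathcal H|\}$. If the empirical error of $\bar h$ is bounded below by a constant, these improve to $\tilde O(\sqrt{\tau/d})$ calls in $\tilde O(\min\{d,\tau^{1/4}\})$ rounds.*

Both corollaries are proved in Appendix C. With doubling epochs, all the covers for the entire stream are thus built in $\tilde O(d)$ rounds.

### 4.2 Lower bounds

Call $P$ a *$K$-approximate solution* if $\hat{\mathbb E}P\le K\cdot\mathrm{OPT}$ and the variance constraints hold with $Kb(h)$ in place of $b(h)$. Such a $P$ need not have the form of a cover.

**Theorem 2.** *For all $K,\alpha\ge1$ there is a constant $C$ such that the following holds. Let $P_{\min}\le1/C$, $\varepsilon\le1$, $d\ge1$ and $T=1/(P_{\min}\varepsilon)$. Suppose a randomized solver makes at most $Q\ge1$ calls. Suppose it returns a $K$-approximate solution with probability above $2/3$ on every instance with these parameters, $D=S$ and $\ln|\mathcal H|\le d$. Then:*

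1. *In the worst case it uses at least $\lfloor\Psi(T,d)/(C\omega^2)\rfloor$ rounds, where $\omega=\lceil\ln(24QTd)\rceil$.*
2. *If $d\ge3\ln T$, then $Q\ge T/C$.*

*Both statements hold even if a call may maximize an arbitrary function of $I_h$.*

With polynomially many calls, the round complexity of (OP) is therefore as follows, up to logarithmic factors.

| Regime | $T\le\sqrt d$ | $\sqrt d\le T\le d^2$ | $T\ge d^2$ |
|---|---|---|---|
| Rounds | $T$ | $(Td)^{1/3}$ | $d$ |

#### 4.2.1 A hard problem instance

We identify $h$ with $I_h$ and let all regrets be zero. Given an integer $L\ge1$, set
$$\Gamma=\lceil600K^2\rceil,\qquad w=\Gamma L,\qquad g=\Big\lceil\frac{2T}{\Gamma w}\Big\rceil,\qquad \theta=\Big\lceil8\omega+\frac{200\,\Gamma L\omega}g\Big\rceil,\qquad m=\Gamma L\theta .$$
Let $S=[m]\times[g]\times[w]$. The first coordinate specifies a *row*, and the first two specify a *cell*.

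- **Regions.** Independently in each cell, choose an ordered list of $L$ distinct points uniformly at random. Put the $j$-th point in the region $R_j$.
- **Cores.** A random *core* of a region takes, independently in each row, a uniform one of the region's $g$ points in that row.
- **Layers.** Let $A_j=(L+1-j)\theta$. For each $r=0,\dots,A_j$, draw $2^{A_j-r}$ independent cores of $R_j$. Every set within Hamming distance $r$ of one of these cores belongs to layer $j$.

The class consists of layers $1,\dots,L$ and layer $0=\{\emptyset\}$. The oracle breaks ties by earliest layer and then lexicographically.

A good query function must locate all the regions. In each layer, doubling the number of cores costs one unit of radius. At this exchange rate, a layer's best value on a call depends on its region only through a sharply concentrated average. The extra radius $\theta$ then lets layer $j$ hide all later layers until $R_j$ has been discovered. Appendix B gives the proof.

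## 5 Efficient implementation

Both maximizations in Algorithm 1 have the form $\max_h[y(h)-t\,c(h)]$ with $t\ge0$. Up to a constant, this objective equals
$$\sum_{x\in D}\Big(y_x-\frac{t(2\alpha^2-1)}u\Big)\mathbb 1\big(h(x)\ne\bar h(x)\big)-t\zeta\,\mathrm{reg}(h).$$
As in Huang et al. (2015, Appendix F.1), this is one ERM call. We weight $x$ by the absolute value of its coefficient, and label it $-\bar h(x)$ if the coefficient is positive and $\bar h(x)$ otherwise. The labeled data enter with their error scaled by $t\zeta$.

Within a pass, we issue the calls in batches of sizes $1,2,4,\dots$. We scan the answers in order and discard any left over when the pass stops. A pass with $U$ updates examines at most $\ell(U+1)$ bags. Including the test that precedes it, the pass uses at most
$$1+2\ell(U+1)\ \text{ calls}\qquad\text{and}\qquad 2+\log_2\big(\ell(U+1)\big)\ \text{ rounds}. \tag{1}$$
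The remaining work is to evaluate each answer on the data and to solve a monotone equation in one variable for each update.

## 6 Analysis of round complexity

We track the expected optimal value of the oracle call on a bag. This potential is $O(k)$ at the start of a stage, and a typical pass lowers it by $\Omega(\gamma)$, however large $T$ is. The lemmas are proved in Appendix A.

### 6.1 Framework for the analysis

Fix a stage, and define
$$F(N)=\max_h\,[N(h)-s(1+\eta)a\,c(h)],\qquad \Phi(\nu)=\mathbb E_{N\sim\mathrm{Poi}(\nu)}F(N).$$
Let $\hat h=\hat h(N)$ be the maximizer returned by the oracle, which we call the *winner*. The function $\Phi$ is nondecreasing in each coordinate. In the next two lemmas, $0\le\nu'\le\nu$, $\chi=\nu-\nu'$ and $N\sim\mathrm{Poi}(\nu)$.

**Lemma 1 (Thinning).**
$$\Phi(\nu)-\Phi(\nu')\ \ge\ \mathbb E\Big[\frac{\chi(\hat h)}{N(\hat h)+1}\Big].$$

The laws $\mathrm{Poi}(\nu)$ and $\mathrm{Poi}(\nu')$ may be far apart. The lemma holds because deleting points outside the winner cannot stop it from winning, so only its own points need to survive. When the total change is small, a comparison of the two laws gives more.

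**Lemma 2 (Small changes).** *If $W=\|\chi\|_1\ge1$ and $\Pr(\chi(\hat h)\ge\sigma)\ge1/4$, then $\Phi(\nu)-\Phi(\nu')\ge\sigma/(64\sqrt W)$.*

Call a pass *thorough* if, when it ends, a fresh bag from its frozen $\nu$ would cause an update with probability at most $1/8$.

**Lemma 3 (Winners lose weight).** *Suppose $v(h)\le a\,c(h)+\beta$ for all $h$ at the start of a pass. Let $\nu$ and $\nu'$ be the values of $sv$ at its start and end. Then $k/2\le\Phi(\nu)\le2k$. If the pass is thorough, then with probability at least $1/4$ over a fresh bag,*
$$\chi(\hat h)\ \ge\ \max\Big\{\frac k{16},\ \frac\gamma{20}\big(N(\hat h)+1\big)\Big\}.$$

The last lemma controls the cost. Write $M=\hat{\mathbb E}q$ and $\Lambda=\mu\hat p+\sum_h\lambda_hc(h)$.

**Lemma 4 (Cost).** *Every $\lambda\ge0$ satisfies $M^2\le\Lambda\cdot\mathrm{OPT}$. While $\lambda_h$ is being raised and $v(h)\ge\rho\,c(h)$, we have $dM\ge(\rho/2)\,d\Lambda$.*

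### 6.2 Proofs of main results

The round bound does not use the square-root form, so we state it for general set systems.

**Theorem 3.** *Let $\{I_h\}$ be a family of at most $e^d$ subsets of a finite set, with budgets $c(h)\ge\varepsilon$. Start from any $v\ge0$ with $\|v\|_1\le T\varepsilon$. Replace the update in Algorithm 1 by any rule that keeps $v\ge0$, increases no coordinate of $v$, and ends with $v(h)\le c(h)$. Then the stages end with $v(h)\le(1+\gamma)c(h)$ for all $h$, after at most $96T/\gamma$ updates. The expected numbers of calls and rounds are as in Theorem 1.*

#### 6.2.1 Proof of Theorem 3

*Feasibility.* Each stage begins with $v(h)\le a\,c(h)+\beta$ for all $h$. For $j=0$ this follows from $\|v\|_1\le T\varepsilon$. For later stages it is the exit condition of the previous stage. It persists through the stage because $v$ never increases. After the last stage,
$$v(h)\le(1+\gamma/4)(1+\eta)^Jc(h)+T\varepsilon2^{-J}\le e^{\gamma/2}c(h)+\gamma\varepsilon/3\le(1+\gamma)c(h).$$
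Here we used $e^{\gamma/2}\le1+2\gamma/3$, which also shows that $a\le2$ throughout.

*Updates.* An update lowers $\|v\|_1$ by more than $\beta/16$. Stage $j$ therefore has fewer than $16\cdot2^j$ updates. The total is at most $16\cdot2^J\le96T/\gamma$.

*Thorough passes.* A pass visits at most $16\cdot2^j\le2^{J+3}$ values of $v$. At a value where the update probability exceeds $1/8$, it stops with probability at most $(7/8)^\ell\le e^{-(J+4)}$. By a union bound, each pass is thorough with probability at least $1/2$, given the past. So the expected number of passes is at most twice the expected number of thorough ones.

*Counting passes.* Consider the thorough passes of stage $j$, excluding the final pass of the stage. Suppose there are $R$ of them, and let $W_1,\dots,W_R$ be their values of $\|\chi\|_1$. Monotonicity gives
$$\sum_iW_i\le sT\varepsilon=k2^j.$$
By Lemma 3, $W_i\ge k/16\ge1$, and these passes together lower $\Phi$ by at most $2k$. By Lemmas 1–3, the $i$-th lowers it by at least
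$$\max\Big\{\frac\gamma{80},\ \frac k{1024\sqrt{W_i}}\Big\}.$$
The first term gives $R\le160k/\gamma$. The second gives $\sum_iW_i^{-1/2}\le2048$, and hence $R^{3/2}\le2048\sqrt{k2^j}$ by convexity. The lower bound on $W_i$ gives $R\le16\cdot2^j$. Thus
$$R+1=O\big(\min\{k/\gamma,\ (k2^j)^{1/3},\ 2^j\}\big).$$
We sum over $j<J$ and substitute $k=128dJ/\gamma$ and $2^J\le6T/\gamma$. The expected number of passes is
$$O\big(\min\{dJ^2/\gamma^2,\ (TdJ/\gamma^2)^{1/3},\ T/\gamma\}\big).$$
By (1), a pass takes $O(J)$ rounds and $O(J(U+1))$ calls. Each stage adds one final test. Both bounds follow. ∎

#### 6.2.2 Proof of Theorem 1

Initially $\|v\|_1=\hat p/\mu\le T\varepsilon$. Raising $\lambda_h$ increases no coordinate of $v$ and drives $v(h)$ continuously to zero. So Theorem 3 applies. It gives the cover size, the third statement, and the feasibility of $(1+\gamma)q$.

At the start, $M=\Lambda=\mu\hat p$. Every update satisfies the condition of Lemma 4 with $\rho=1$, so $\Lambda\le2M$ at all times. Hence $M^2\le2M\cdot\mathrm{OPT}$, which gives
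$$M\le2\,\mathrm{OPT},\qquad \Lambda\le4\,\mathrm{OPT}. \tag{2}$$
This proves the cost bound. Finally, $P=1/2$ on $D$ is feasible, so $\mathrm{OPT}\le\hat p$ and $\|\lambda\|_1\le\Lambda/\varepsilon\le4\hat p/\varepsilon$. ∎

#### 6.2.3 A consequence for set cover

**Corollary 3 (Implicit set cover).** *Suppose at most $e^d$ sets cover a universe of $u\ge2$ elements and are accessible through an exact maximum-weight oracle. An $O(\log u)$-approximate set cover can be found with $O(u\log u)$ calls in $O(d\log^4u)$ rounds in expectation.*

*Proof.* Let $v$ be the indicator of the uncovered elements, and let an update add $I_h$ to the cover. Apply Theorem 3 with $\gamma=1$, $c\equiv\varepsilon=t$ and $T=u/t$, for $t=u/2,u/4,\dots$, ending with the first $t<1/2$. During run $t$, every set has at most $4t$ uncovered elements, and every chosen set has more than $t$. So each choice is within a factor $4$ of the greedy choice, and the usual greedy analysis applies. The last run leaves nothing uncovered. Summing the bounds over the runs completes the proof. ∎

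## 7 Conclusion

The cover in Active Cover can be built in $\tilde O(\log|\mathcal H|)$ rounds of bagging, with a nearly optimal number of ERM calls in total. For $T\ge d^2$, no solver with polynomially many calls uses substantially fewer rounds. The same algorithm is also optimal, up to logarithms, for smaller $T$.

Lemma 1 uses exact minimization, and we make no claim for approximate oracles. The scan over the oracle's answers is sequential, so our bounds concern oracle rounds and not circuit depth. The lower bounds concern (OP) itself, and we do not know whether they extend to every active learner with the same label complexity.

## A Proofs omitted from Section 6.1

Since $F$ grows at most linearly, we may differentiate the Poisson series term by term. This gives $\partial\Phi/\partial\nu_x=\mathbb E[F(N+e_x)-F(N)]$. With $N_t\sim\mathrm{Poi}(\nu-t\chi)$, it follows that
$$\Phi(\nu)-\Phi(\nu')=\int_0^1\mathbb E\,\Xi(N_t)\,dt,\qquad \Xi(N)=\sum_x\chi_x\,[F(N+e_x)-F(N)]. \tag{3}$$
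If $h$ is any maximizer for $N$, then $F(N+e_x)-F(N)\ge\mathbb 1(x\in I_h)$. Therefore
$$\Xi(N)\ge\chi(h)\ge0\qquad\text{for every maximizer }h\text{ for }N. \tag{4}$$
Coordinates with $\nu_x=0$ play no role and are ignored below.

**Proof of Lemma 1.** Obtain $N_t$ from $N$ by deleting each copy of $x$ independently with probability $t\chi_x/\nu_x\le t$. Given $N$, with probability at least $(1-t)^{N(\hat h)}$ no copy in $I_{\hat h}$ is deleted. In that case the score of $\hat h(N)$ is unchanged and no other score has increased. So $\hat h(N)$ is also a maximizer for $N_t$. By (4),
$$\mathbb E\,\Xi(N_t)\ge\mathbb E\big[\chi(\hat h)(1-t)^{N(\hat h)}\big].$$
Integrating over $t$ in (3) proves the lemma. ∎

**Proof of Lemma 2.** The inequality $\ln z\le z-1$ gives
$$\mathrm{KL}(\mathrm{Poi}(y')\,\|\,\mathrm{Poi}(y))=y'\ln(y'/y)-y'+y\le(y-y')^2/y.$$
Hence $\mathrm{KL}(N_t\|N)\le t^2\sum_x\chi_x^2/\nu_x\le t^2W$. For $t\le1/(8\sqrt W)$, Pinsker's inequality bounds the total variation distance by $1/8$. For these $t$ we get $\Pr(\chi(\hat h(N_t))\ge\sigma)\ge1/8$, and so $\mathbb E\,\Xi(N_t)\ge\sigma/8$ by (4). Now apply (3). ∎

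**Proof of Lemma 3.** Let $G(N)=\max_h[N(h)-(1+\eta)\nu(h)]$. Since $e^\eta\le1+\eta+\eta^2$,
$$\mathbb Ee^{\eta G}\le\sum_h\exp\big(\nu(h)(e^\eta-1-\eta-\eta^2)\big)\le e^d .$$
Thus $\mathbb EG\le d/\eta=k/32$, and $\Pr(G>k/8)\le e^{-3d}\le1/8$. The hypothesis gives $F\le G+(1+\eta)k$. As $\eta\le1/4$, we get $\Phi(\nu)\le2k$.

Because the pass was started, some $h_0$ has $\nu(h_0)-s(1+\eta)a\,c(h_0)>k/2$. So $\Phi(\nu)\ge k/2$. The median of a Poisson variable is at least its mean minus $\ln2$ (Choi, 1994). Hence also $\Pr(F\ge k/2-1)\ge1/2$.

If the pass is thorough, then with probability at least $1/2-1/8-1/8=1/4$ we have all of
$$F\ge k/2-1,\qquad G\le k/8,\qquad \nu'(\hat h)\le s\,c(\hat h)+k/16 .$$
On this event, write $y=\nu(\hat h)$ and $z=s\,c(\hat h)$. Then
$$(1+\eta)(y-az)\ge F-G\ge k/4,$$
so $y-az\ge k/8$. It follows that $\chi(\hat h)\ge y-z-k/16\ge k/16$. Using $z\le(y-k/8)/a$ and $1+\gamma/4\le a\le2$, we also get
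$$\chi(\hat h)\ge\Big(1-\frac1a\Big)y+\frac k{8a}-\frac k{16}\ge\frac{\gamma y}5 .$$
Finally, $N(\hat h)+1\le(1+\eta)y+k/8+1\le4y$, because $y\ge k/8\ge1$. ∎

**Proof of Lemma 4.** Let $q^*$ be optimal for (OP). Its feasibility gives
$$\hat{\mathbb E}\Big[\mathbb 1_D\frac{q^2}{q^*}\Big]=\mu^2\,\hat{\mathbb E}\Big[\frac{\mathbb 1_D}{q^*}\Big]+\sum_h\lambda_h\hat{\mathbb E}\Big[\frac{\mathbb 1_{I_h}}{q^*}\Big]\le\Lambda .$$
Cauchy–Schwarz then gives $M^2\le\Lambda\cdot\mathrm{OPT}$. The second claim holds because $\partial M/\partial\lambda_h=v(h)/2$ and $\partial\Lambda/\partial\lambda_h=c(h)$. ∎

## B Proof of Theorem 2

We use the notation of Section 4.2.1 and take $C$ large in terms of $\Gamma$ and $\alpha$. In particular, $P_{\min}\le1/(2\alpha^2\Gamma)$ and $T\ge\Gamma^2$. In both parts we will have $1\le L\le2T/\Gamma^2$, which implies
$$\frac\Gamma{4T}\le\frac mu=\frac1{gw}\le\frac\Gamma{2T}. \tag{5}$$

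### B.1 A good solution locates every core

The next lemma holds for every value of $m$.

**Lemma 5.** *Suppose every member of $\mathcal H$ has at most $m/\Gamma$ points outside some core. Let $P$ be $K$-approximate, and let $V=\{x:P(x)>32KP_{\min}\}$. Then $|V|\le u/8$, and $V$ contains more than half of each core in $\mathcal H$.*

*Proof.* Consider querying with probability $\Gamma P_{\min}$ on $\bigcup_jR_j$ and $P_{\min}$ elsewhere. By (5), the left side of each variance constraint is then at most $2m/(u\Gamma P_{\min})\le\varepsilon$. The regions occupy a $1/\Gamma$ fraction of $S$, so this function has mean at most $2P_{\min}$. It is at most $1/2$ everywhere, so $\mathrm{OPT}\le4P_{\min}$. Markov's inequality now gives $|V|\le u/8$.

A core has budget $b=2\alpha^2m/u+\varepsilon\le2\varepsilon$. If at least half of it lay outside $V$, the left side of its constraint would be at least
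$$\frac m{2u}\cdot\frac1{32KP_{\min}}\ge\frac{\Gamma\varepsilon}{256K}>2K\varepsilon ,$$
a contradiction. ∎

### B.2 One layer hides the later ones

**Lemma 6.** *Condition on the regions and layers with index below $j$, and fix any $\psi:2^S\to\mathbb R$. With probability at least $1-4Le^{-\omega}$, the maximum of $\psi$ on layer $j$ is at least its maximum on every later layer.*

*Proof.* For a nonempty family $\mathcal U\subseteq2^S$ and a region $R$, define
$$Z_{\mathcal U}(R)=\mathbb E_B\,2^{-\mathrm{dist}(B,\mathcal U)},$$
where $B$ is a random core of $R$ and $\mathrm{dist}$ is Hamming distance. Under the conditioning, the regions $R_i$ with $i\ge j$ have a common law, with independent choices in the $mg$ cells. Let $f(\mathcal U)=\mathbb E\log_2Z_{\mathcal U}(R_i)$, which does not depend on $i\ge j$.

*Concentration.* Fix a row. For a point $x$ in that row, let $z(x)$ be the expectation defining $Z_{\mathcal U}(R)$ with the core's point in this row set to $x$. Then $Z_{\mathcal U}(R)$ is the average of $z$ over the $g$ points of $R$ in the row. Moving one point changes a distance by at most $2$, so any two values of $z$ are within a factor $4$. Replacing the point of $R$ in one cell therefore changes $\log_2Z_{\mathcal U}$ by at most $\log_2(1+3/g)\le5/g$.

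For a function of $n'$ independent variables with differences at most $c'$, McDiarmid's (1989) inequality bounds the probability of a deviation $y$ from the mean by $2\exp(-2y^2/(n'c'^2))$. Hence, for each $i\ge j$,
$$\Pr\big(|\log_2Z_{\mathcal U}(R_i)-f(\mathcal U)|>\theta/4\big)\le2\exp\Big(-\frac{\theta^2g}{200m}\Big)=2\exp\Big(-\frac{\theta g}{200\,\Gamma L}\Big)\le2e^{-\omega}. \tag{6}$$

*A threshold.* Let $t$ be the largest value of $\psi$ for which $\mathcal U=\{\psi\ge t\}$ satisfies $f(\mathcal U)\ge-A_j+\theta/2$. Such a value exists because $f(2^S)=0$ and $A_j\ge\theta$. The family $\mathcal U'=\{\psi>t\}$ is either empty or satisfies $f(\mathcal U')<-A_j+\theta/2$. It suffices to show that layer $j$ meets $\mathcal U$ and that no later layer meets $\mathcal U'$.

*Layer $j$ meets $\mathcal U$.* Outside the event in (6), $Z_{\mathcal U}(R_j)\ge2^{-A_j+\theta/4}$. Given such an $R_j$, the probability that all balls of the layer miss $\mathcal U$ is at most
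$$\exp\Big(-\sum_{r\le A_j}2^{A_j-r}\Pr_B\big(\mathrm{dist}(B,\mathcal U)=r\big)\Big)\le\exp\big(1-2^{A_j}Z_{\mathcal U}(R_j)\big)\le\exp(1-2^{\theta/4})\le e^{-\omega}.$$
The last step uses $\theta\ge8\omega$.

*Layer $i>j$ misses $\mathcal U'$.* We may assume that $\mathcal U'$ is nonempty. Outside the event in (6), $Z_{\mathcal U'}(R_i)\le2^{-A_j+3\theta/4}$. Also $A_i\le A_j-\theta$. Given such an $R_i$, the probability that some ball meets $\mathcal U'$ is at most
$$\sum_{r\le A_i}2^{A_i-r}\Pr_B\big(\mathrm{dist}(B,\mathcal U')\le r\big)\le2^{A_i+1}Z_{\mathcal U'}(R_i)\le2^{1-\theta/4}\le2e^{-\omega}.$$
A union bound over the layers completes the proof. ∎

### B.3 The bound on rounds

Let $L=\lfloor\Psi(T,d)/(C\omega^2)\rfloor$. We may assume $L\ge1$.

We first check that the instance is admissible. Since $1/g\le\Gamma^2L/(2T)$,
$$A_1=L\theta\le9\omega L+100\,\Gamma^3\omega L^3/T\le109\,\Gamma^3d/(C\omega).$$
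By (5), $u\le4A_1T\le4dT$, so $\ln(u+1)\le\omega$. The class has at most $1+L2^{A_1+1}(u+1)^{A_1}$ members. Thus $\ln|\mathcal H|=O(A_1\omega)$, which is at most $d$ for large $C$. Every point belongs to some member, so $D=S$. All radii are at most $A_1=m/\Gamma$, so Lemma 5 applies.

Suppose the solver uses at most $L-1$ rounds, and fix its random seed. Consider a modified run in which the calls of round $j$ are answered using only layers $0,\dots,j$. We stop this run if it would exceed $Q$ calls or $L-1$ rounds. Its calls in round $j$ are determined by the layers below $j$. By Lemma 6 and the tie-breaking rule, each answer differs from the true answer with probability at most $4Le^{-\omega}\le1/(6Q)$. So the modified and true runs coincide with probability at least $5/6$.

The set $V$ produced by the modified run is determined by the layers below $L$. Condition on these layers and their regions, and let $B$ be the first core of layer $L$. In each row, the point of $B$ is uniform over $g(w-L+1)\ge gw/2$ points. If $|V|\le u/8$, then
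$$\mathbb E|B\cap V|\le\frac{u/8}{gw/2}=\frac m4 . \tag{7}$$
By Markov's inequality and Lemma 5, the modified run succeeds with probability at most $1/2$. The true run thus succeeds with probability at most $2/3$ on the random instance. Averaging over the seed, the same holds on some fixed instance, which is a contradiction.

### B.4 The bound on calls

Now take $L=\lfloor2T/\Gamma^2\rfloor$ and $m=\lceil T^2\rceil$, with $w$, $g$ and the regions defined as before. Let $\mathcal H$ consist of $\emptyset$, all singletons, and one random core $B_j$ of each region. Then $D=S$, Lemma 5 applies, and $|\mathcal H|\le T^3\le e^d$ by (5).

Suppose $Q<L$, and fix the seed. Give each member a name: the core $B_j$ is named $j$, and the other members are named by themselves. Fix a sequence of $Q$ names, and feed the solver the corresponding members as its answers. Some core $B_j$ is never named, so $V$ is determined by the other regions and cores.

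Given those, the rows of $B_j$ are independent, and (7) holds whenever $|V|\le u/8$. By Hoeffding's inequality and Lemma 5, the output is $K$-approximate with probability at most $e^{-m/8}$. The true run follows one of at most $T^{3L}$ sequences of names. It therefore succeeds with probability at most $T^{3L}e^{-m/8}\le e^{-T^2/16}<2/3$. This contradiction shows that $Q\ge L\ge T/\Gamma^2$. ∎

## C Proofs of Corollaries 1 and 2

**Proof of Corollary 1.** Let $\rho_i=(1+\gamma)^{-i}$, and let $I$ be the least index with $\rho_I^2<\gamma/8$. For $i=0,\dots,I$, run the stages of Algorithm 1 from the current $\lambda$, with $(c,\varepsilon,T)$ replaced by $(\rho_ic,\rho_i\varepsilon,T/\rho_i)$. Theorem 3 gives the complexity bounds, since $I$ and $1/\rho_I$ are $\mathrm{poly}(1/\gamma)$.

Let $M_i$ and $\Lambda_i$ be the values after run $i$, with $\Lambda$ defined by the original budgets. At that time, the odds $\sqrt{\mu^2+(1+\gamma)^2\rho_i^2q^2}$ on $D$ are feasible for (OP). Their cost is at most $\mu\hat p+(1+\gamma)\rho_iM_i$. We return the cheapest of these solutions. As $\mu\le2P_{\min}$, it suffices to show that $\rho_iM_i\le(1+\gamma)^2\mathrm{OPT}$ for some $i$.

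Suppose not. During run $i\ge1$, Lemma 4 gives
$$d(M^2)\ge\rho_iM_{i-1}\,d\Lambda\ge(1+\gamma)\mathrm{OPT}\,d\Lambda .$$
Integrating, and using Lemma 4 and (2), we obtain
$$M_I^2\ge(1+\gamma)\mathrm{OPT}\,(\Lambda_I-\Lambda_0)\ge(1+\gamma)(M_I^2-4\,\mathrm{OPT}^2).$$
So $M_I^2\le8\,\mathrm{OPT}^2/\gamma$ and $\rho_IM_I<\mathrm{OPT}$, a contradiction. ∎

**Proof of Corollary 2.** Let $\hat e$ be the empirical error of $\bar h$. Write $d_\tau=32\ln(|\mathcal H|\tau/\delta)$, where $\delta$ is the confidence parameter and $3\le\tau\le n$. The parameters of Huang et al. are
$$\Delta=c_1\sqrt{\frac{d_\tau\hat e}\tau}+c_2\frac{d_\tau\ln\tau}\tau,\qquad \varepsilon=\frac{\tau\Delta^2}{8d_n\ln n},\qquad \frac1{P_{\min}}=\max\Big\{2,\ \frac{\sqrt{\tau\hat e/d_n}+\ln\tau}{c_3}\Big\},$$
where $c_1,c_3\ge1$ and $c_2\ge2$. Since $d\le d_\tau\le d_n\le d_\tau\ln n$, we have $1/P_{\min}\le\tau\Delta/d_\tau$. Hence
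$$T\le\frac{8\ln^2n}\Delta .$$
We always have $\Delta\ge d/\tau$, which gives $T=\tilde O(\tau/d)$ and $(Td)^{1/3}=\tilde O(\tau^{1/3})$. If $\hat e=\Omega(1)$, then $T=\tilde O(\sqrt{\tau/d})$, and
$$\min\{T,(Td)^{1/3}\}\le T^{1/4}(Td)^{1/4}=\tilde O(\tau^{1/4}).$$
Theorem 1 now gives both claims. ∎
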